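# Minimal controllability problems on structural descriptor systems without solvability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimal controllability problems (MCPs) for structural descriptor systems have been studied under the assumption that the system is solvable. We ask what this assumption contributes, keeping the definition of controllability as the ability to steer every admissible state to zero. Without solvability, the minimum number of inputs (MCP0) is still computable in polynomial time, but the matching formula acquires a new term. In contrast, the minimum number of dedicated inputs (MCP1) for $n$ equations is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, whereas a logarithmic ratio is attainable for solvable systems. The transition is governed by the number $d$ of equations in excess of the rank of the system pencil. We obtain the ratio $2+\ln n$ from $O(n^{\max\{d-1,0\}})$ calls to a polynomial time routine. Under the strong exponential time hypothesis, for fixed $d\ge4$, time $O(n^{d-1-\varepsilon})$ does not suffice even for the ratio $n^{1-\varepsilon}$.

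**Index Terms**—structural controllability, descriptor system, DM decomposition, invariant zeros, inapproximability

## I. Introduction

Structural controllability [1] allows the inputs of a large network to be chosen from the zero pattern of its model. For the linear time invariant (LTI) system $\dot x=Ax+Bu$, two minimal controllability problems are well understood. MCP0 minimizes the number of inputs, and MCP1 does so when each input may enter only one equation. Both are solvable in polynomial time [2]–[4].

Terasaki and Sato [5] extended these problems to the descriptor system

$$F\dot x(t)=Ax(t)+Bu(t).\tag{1}$$

They showed that MCP0 has the same answer as for LTI systems, independently of $F$, and that MCP1 contains the set cover problem. Like the other studies of input selection for (1) known to us [6], [7], theirs assumes *solvability*, which means that $A-sF$ is square and nonsingular.

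Their definition of controllability does not need this assumption, and the controllability of nonsolvable systems is an established subject [8], [9]. Such a system arises, for example, when an LTI system without inputs is subjected to an output constraint $0=Cx$. In graph terms, solvability removes the overdetermined component $G_\infty$ from the Dulmage–Mendelsohn (DM) decomposition. We ask what happens to the MCPs when this component is present.

The essential change is that an additional input can destroy controllability. The system

$$f\dot x=ax,\qquad 0=cx\tag{2}$$

has only the zero solution and is therefore controllable. After an input is attached to the second equation, every initial state is admissible, and no nonzero state can be steered to zero.

Our contributions are the following, where $n$ is the number of equations.

- We solve MCP0 for every generic pair $(F,A)$, square or rectangular, by a formula and a polynomial time algorithm (Theorem 1). The formula now depends on $F$.
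- We prove that MCP1 is NP-hard to approximate within $n^{1-\varepsilon}$, even for systems of bounded degree (Theorem 2). The exponent is optimal, since the ratio $n$ is trivial. The same bound holds for placing dedicated actuators so that a structural LTI system has no invariant zeros. With forbidden equations, even feasibility is NP-hard.
- We locate the transition between the ratios $\log n$ and $n^{1-\varepsilon}$. For $d=n-\operatorname{rank}(A-sF)$, a logarithmic ratio is obtained by examining $O(n^{\max\{d-1,0\}})$ candidates (Theorem 3). Under the strong exponential time hypothesis (SETH), the exponent of the running time is optimal up to an additive constant (Theorem 4).

Section II reviews graph concepts and earlier work, and Section III formulates the problems. Section IV contains the results, and Section V concludes. Two standard lemmas are proved in the Appendix.

## II. Previous results on the MCPs

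### A. Basic concepts of graphs and pencils

A pencil $P(s)=P_0-sP_1$ is *generic* if the nonzero entries of $P_0$ and $P_1$ are algebraically independent over $\mathbb Q$. Its bipartite graph $G_P$ joins a row and a column when their entry is nonzero. An edge arising from $P_1$ is an *s-arc*. Let $\nu(G)$ be the maximum size of a matching of $G$. Then $P$ has rank $\nu(G_P)$ over $\mathbb R(s)$, and $P(0)$ has rank $\nu(G_{P_0})$.

For a set $Z$ of rows, let $\Gamma(Z)$ be the set of adjacent columns, and put $\delta(Z):=|Z|-|\Gamma(Z)|$. The König–Ore formula states that

$$\max_Z\delta(Z)=(\text{number of rows of }P)-\operatorname{rank}P.\tag{3}$$

The maximizers are closed under union and intersection. We call the smallest one the *tail* of $P$. It is the row set of the DM component $G_\infty$ and can be computed from a maximum matching. See [10] for these facts.

We write $P-S$ for $P$ with the rows in $S$ deleted. Every row set $Z$ gives, after permutations, a block form

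$$P=\begin{bmatrix}P_Z&0\\ *&P/Z\end{bmatrix},\tag{4}$$

where $P_Z:=P[Z,\Gamma(Z)]$, and $P/Z$ consists of the remaining rows and columns.

### B. Results for solvable systems

For solvable systems, [5] gives the value $\max\{n-\nu(G_A),1\}$ for MCP0. MCP0 remains solvable in polynomial time when some equations are forbidden to receive inputs, and so does the corresponding feasibility problem [6]. A matroid intersection method based on sufficient conditions for controllability is developed in [7].

The reduction from set cover to MCP1 in [5] preserves the optimal value. Together with the hardness of set cover [11], it excludes a ratio $o(\log n)$ unless P = NP. For LTI systems with numerical coefficients, the optimal ratio is also of order $\log n$ [12].

### C. Results for nonsolvable systems

Rank tests that do not require solvability are surveyed in [8], and Kirchhoff [13] determined when they hold generically for matrices without prescribed zeros. For a given zero pattern, controllability can be tested through the DM decomposition [10]. Belur and Sivasubramanian [14] studied a related graph test and also considered descriptions without full row rank. Van der Woude [15] studied the generic number of invariant zeros of a structural LTI system. These works analyze a given system, whereas we optimize over $B$.

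## III. Problem settings

Let $F,A\in\mathbb R^{n\times q}$ and $B\in\mathbb R^{n\times m}$. Denote the set of equations by $V^-$, and put

$$D(s):=A-sF,\qquad d:=n-\operatorname{rank}D.$$

We call $d$ the *excess*. Solvability means that $q=n$ and $d=0$.

A state is *admissible* if it equals $x(0)$ for some smooth solution $(x,u)$ of (1). As in [5], system (1) is *controllable* if every admissible state can be steered to zero in finite time. This is behavioral controllability, which has the following characterization [8], [9].

**Proposition 1.** System (1) is controllable if and only if $\operatorname{rank}[A-zF\mid B]$ is the same for all $z\in\mathbb C$.

We call a pencil $P$ *zero-free* if $\operatorname{rank}P(z)$ does not depend on $z\in\mathbb C$. System (1) is *structurally controllable* if the generic pencil $[D\mid B]$ is zero-free. For $S\subseteq V^-$, let $B_S$ be the generic diagonal matrix whose nonzero rows are $S$. The problems are

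$$\text{(MCP0)}\quad\begin{cases}\text{minimize}&m\\ \text{subject to}&B\text{ is generic of size }n\times m,\ [D\mid B]\text{ is zero-free,}\end{cases}$$

$$\text{(MCP1)}\quad\begin{cases}\text{minimize}&|S|\\ \text{subject to}&S\subseteq V^-,\ [D\mid B_S]\text{ is zero-free.}\end{cases}$$

Following [5], a feasible $S$ is an *input configuration*. Since

$$\operatorname{rank}[D(z)\mid B_S]=|S|+\operatorname{rank}(D-S)(z),$$

$S$ is an input configuration exactly when $D-S$ is zero-free. In particular, $V^-$ is always one.

**Remark 1.** If $d=0$, Proposition 1 becomes the condition $\operatorname{rank}[A-zF\mid B]=n$ used in [5]. If $d>0$, that condition is sufficient for controllability but not necessary, as (2) shows. Our results concern controllability itself.

## IV. Analysis of the MCPs

We begin with three lemmas. They restate known DM theory [10], [14] in the form that we need. A pencil $P$ is *left prime* if $P(z)$ has full row rank for every $z\in\mathbb C$, and *right prime* if $P(z)$ has full column rank for every $z\in\mathbb C$.

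**Lemma 1.** Let $P$ be a generic pencil. If $P_Z$ is right prime and $P/Z$ is left prime for some row set $Z$, then $P$ is zero-free. Conversely, if $P$ is zero-free, both properties hold when $Z$ is its tail.

*Proof.* Let $r$ be the number of rows outside $Z$. By (4),

$$\operatorname{rank}P_Z(z)+\operatorname{rank}(P/Z)(z)\le\operatorname{rank}P(z)\le\min\{\operatorname{rank}P_Z(z)+r,\ |\Gamma(Z)|+\operatorname{rank}(P/Z)(z)\}.$$

Thus the two properties hold if and only if $\operatorname{rank}P(z)=|\Gamma(Z)|+r$ for all $z$. When $Z$ is the tail, this number is $\operatorname{rank}P$ by (3). ∎

**Lemma 2.** Let $P$ be a generic pencil.

1. If $|\Gamma(Z)|>|Z|$ for every nonempty row set $Z$, then $P(z)$ has full row rank for all $z\ne0$. The transposed statement also holds.
2. If $\Omega$ is the tail of $P$ and $P_\Omega(0)$ has full column rank, then $P_\Omega$ is right prime.

**Lemma 3.** Let $P$ be a generic pencil with $r$ rows such that $P(0)$ has full row rank. In polynomial time, one can compute a family $\mathcal T(P)$ of at most $r$ nonempty row sets such that $P-S$ is left prime if and only if $S$ meets every member of $\mathcal T(P)$.

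Lemmas 2 and 3 are proved in the Appendix. The three lemmas give a polynomial time test: a generic pencil $P$ with tail $\Omega$ is zero-free exactly when $P_\Omega(0)$ has full column rank, $(P/\Omega)(0)$ has full row rank, and $\mathcal T(P/\Omega)$ is empty.

### A. Analysis of MCP0

In this subsection, $\Gamma$ and $\delta$ refer to $D$. Call $Z\subseteq V^-$ *pinning* if $A[Z,\Gamma(Z)]$ has full column rank. Equivalently, all variables that occur in $Z$, differentiated or not, can be matched into $Z$ by edges of $G_A$. The empty set is pinning. Define

$$\sigma:=\max\{\delta(Z)\mid Z\text{ is pinning}\}.$$

**Theorem 1 (minimum number of inputs).** If $D$ is zero-free, no input is needed. Otherwise, the optimal value of MCP0 is

$$n_D=\max\{n-\nu(G_A)-\sigma,\ 1\}.\tag{5}$$

The optimal value and an optimal pattern of $B$ can be computed in polynomial time.

*Proof.* Put $\mu:=n-\nu(G_A)-\sigma$.

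*Lower bound.* Suppose that $P=[D\mid B]$ is zero-free with $m$ inputs, and let $\Omega$ be its tail. By Lemma 1, the columns of $P_\Omega(0)$ are independent. They include those of $A[\Omega,\Gamma(\Omega)]$, so $\Omega$ is pinning. By (3),

$$\nu(G_A)+m\ge\operatorname{rank}P(0)=\operatorname{rank}P\ge n-\delta(\Omega)\ge n-\sigma.$$

Hence $m\ge\mu$. Also $m\ge1$ unless $D$ is zero-free.

*Construction.* Take a pinning set $Z$ with $\delta(Z)=\sigma$, and now let $\Omega$ be the tail of $D_Z$. Since $D_Z$ has rank $|\Gamma(Z)|$, formula (3) gives $\delta(\Omega)=\sigma$. Moreover,

$$\operatorname{rank}D_\Omega(0)\ge|\Gamma(Z)|-|Z\setminus\Omega|=|\Gamma(\Omega)|.$$

Thus $\Omega$ is pinning, and $D_\Omega$ is right prime by Lemma 2. It also follows that $(D/\Omega)(0)$ has rank $\nu(G_A)-|\Gamma(\Omega)|$, which is $\mu$ less than its number of rows.

Let $B$ have $m=\max\{\mu,1\}$ columns, with zeros in the rows $\Omega$ and free parameters elsewhere, and put $P=[D\mid B]$. Then $P_\Omega=D_\Omega$, and $(P/\Omega)(0)$ has full row rank.

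Suppose that a nonempty row set $Z'$ of $P/\Omega$ is adjacent to at most $|Z'|$ columns of $P/\Omega$. These rows and columns then form a square matrix that is nonsingular at $s=0$. Its columns are the $m$ inputs and $\Gamma(Z')\setminus\Gamma(\Omega)$. Consequently, $\Omega\cup Z'$ is pinning and $\delta(\Omega\cup Z')=\sigma+m$, contrary to the definition of $\sigma$. Lemma 2 therefore shows that $P/\Omega$ is left prime, and $P$ is zero-free by Lemma 1.

*Computation.* It remains to find $Z$. Start with $Z=V^-$. While $Z$ is not pinning, choose a column $x\in\Gamma(Z)$ missed by a maximum matching in the graph of $A[Z,\Gamma(Z)]$, and remove from $Z$ all rows adjacent to $x$ in $G_D$. This stops after at most $n$ steps.

At each step, $x$ is a linear combination of the matched columns. Hence $A[Z,\Gamma(Z)]$ has a null vector $\xi$ with $\xi_x\ne0$. If $Z'\subseteq Z$ is pinning, then $\xi$ vanishes on $\Gamma(Z')$. Thus $x\notin\Gamma(Z')$, and no row of $Z'$ is removed.

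The final $Z$ is therefore pinning and contains every pinning set. Applying (3) to $D_Z$ gives $\delta(Z)=\sigma$. ∎

For solvable systems, $\sigma=0$, and (5) is the formula of [5]. The case of no input then occurs only when $\det D$ is constant.

To see the role of $F$, take two equations in one variable, with

$$A=\begin{bmatrix}0\\0\end{bmatrix},\qquad F=\begin{bmatrix}f_1\\0\end{bmatrix}\quad\text{or}\quad F=\begin{bmatrix}f_1\\f_2\end{bmatrix}.$$

Both systems have $d=1$. The first has $\sigma=1$ and $n_D=1$, while the second has $\sigma=0$ and $n_D=2$. Thus $\sigma$ cannot be replaced by $d$. In the second system, the single column $B=F$ would give controllability, but that choice is not generic.

### B. Inapproximability of MCP1

We use a set cover problem with budgets. An instance consists of subsets $T_1,\dots,T_p$ of a finite set $W$, a partition of $\{1,\dots,p\}$ into groups $J_1,\dots,J_g$, and positive integers $k_1,\dots,k_g$. An *admissible cover* is an index set $I$ such that

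$$\bigcup_{j\in I}T_j=W,\qquad |I\cap J_h|\le k_h\quad(h=1,\dots,g).$$

As in [5], elements of $W$ become modes that the inputs must reach. The new ingredient is an overdetermined subsystem that enforces the budgets. It holds $N$ further modes at zero, as in (2), and releases them when a budget is exceeded.

Given an integer $N\ge1$, construct an acyclic digraph as follows.

1. For each $j$, take a directed path $\Pi_j$ with first node $y_j$ and last node $t_j\ne y_j$.
2. For each $w\in W$, take nodes $w^1,\dots,w^N$. Whenever $w\in T_j$, each $w^l$ receives one arc from a node of $\Pi_j$ other than $t_j$.
3. For each group $h$, take a path $r_h^1\to\cdots\to r_h^N$ and nodes $v_h^1,\dots,v_h^N$ with arcs $v_h^l\to r_h^l$.

The path lengths in step 1 and the starting nodes of the arcs in step 2 are arbitrary for now. Each node $x$ is a variable and has its own equation

$$e(x):\qquad f_x\dot x=a_xx+\sum_{x'\to x}a_{xx'}x'.\tag{6}$$

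Each group $h$ also has $k_h+1$ *constraints*

$$0=c_{hi}\,r_h^N+\sum_{j\in J_h}c_{hij}\,t_j\qquad(i=0,\dots,k_h).\tag{7}$$

All coefficients are generic. The equations (6) form a nonsingular triangular pencil, so $d=\sum_h(k_h+1)$.

**Lemma 4.** System (6)–(7) has the following properties.

1. If $I$ is an admissible cover, then $S=\{e(y_j),e(t_j)\mid j\in I\}$ is an input configuration.
2. Suppose that a generic $B$ makes the system structurally controllable. Suppose also that, for each $w$, some $e(w^l)$ receives no input, and for each $h$, some $e(v_h^l)$ receives no input. Then an admissible cover exists.

In particular, if there is no admissible cover, every input configuration has at least $N$ elements.

*Proof.* 1) Put $P=D-S$. Let $Y$ consist of all nodes $w^l$ and, for each $j\in I$, all nodes of $\Pi_j$ other than $t_j$. Let $\Omega$ consist of the rows of $P$ other than the equations $e(x)$ with $x\in Y$. The columns adjacent to $\Omega$ are exactly the variables outside $Y$. We verify the conditions of Lemma 1 for $\Omega$.

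The pencil $P/\Omega$ has columns $Y$ and rows $e(x)$ for $x\in Y\setminus\{y_j\mid j\in I\}$. Matching $e(x)$ to $x$ shows that it has full row rank at $s=0$. Every such $x$ has a predecessor in $Y$, because $I$ covers $W$. In any nonempty set of these nodes, the earliest in topological order has a predecessor in $Y$ outside the set. The corresponding rows are therefore adjacent to their own columns and at least one more. By Lemma 2, $P/\Omega$ is left prime.

The pencil $P_\Omega$ is block diagonal, with one block for each group $h$. Every column $x$ of this block has its own equation in the block, except for the at most $k_h$ columns $t_j$ with $j\in I\cap J_h$. These can be matched to distinct constraints, so the block has full column rank at $s=0$.

Let $K$ be a nonempty set of columns of the block. If $K$ contains $r_h^N$ or some $t_j$, it is adjacent to $k_h+1$ constraints and at least $|K|-k_h$ of its own equations. Otherwise, it is adjacent to all $|K|$ of its own equations, and its latest node in topological order has a successor outside $K$ whose equation lies in the block. In both cases, $K$ is adjacent to more than $|K|$ rows. By Lemma 2, $P_\Omega$ is right prime.

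2) Put $P=[D\mid B]$. Let $\Omega$ be its tail and $Q$ the column set of $P_\Omega$. By Lemma 1, $P_\Omega$ is right prime and $P/\Omega$ is left prime. An equation containing a variable outside $Q$ does not belong to $\Omega$. Write $z_x:=a_x/f_x$, and define

$$I:=\{j\mid\Pi_j\text{ has a node outside }Q\}.$$

We first show that $I$ covers $W$. The column $w^l$ of $P$ vanishes at $s=z_{w^l}$. Since $P_\Omega$ is right prime,

$$w^l\notin Q\quad\text{and}\quad e(w^l)\notin\Omega\qquad\text{for all }w,l.\tag{8}$$

Given $w$, choose $l$ such that $e(w^l)$ receives no input. This row of $P/\Omega$ is nonzero at $z_{w^l}$, so $w^l$ has a predecessor outside $Q$. Hence $w\in T_j$ for some $j\in I$.

We next check the budget of group $h$. Choose $v=v_h^l$ such that $e(v)$ receives no input. The row $e(v)$ vanishes at $z_v$, so it cannot be a row of $P/\Omega$. Thus $e(v)\in\Omega$ and $v\in Q$.

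Let $K$ be the longest initial segment of the path $v\to r_h^l\to\cdots\to r_h^N$ contained in $Q$. The columns $K$ of $P_\Omega(z_v)$ are independent, but their own equations supply at most $|K|-1$ nonzero rows. If a node follows $K$ on the path, its equation is outside $\Omega$. Therefore, $K$ is the whole path, and some constraint of group $h$ belongs to $\Omega$. In particular, $t_j\in Q$ for every $j\in J_h$.

For $j\in I\cap J_h$, let $K_j$ be the longest final segment of $\Pi_j$ contained in $Q$. It is nonempty, and its first node has a predecessor outside $Q$. The equation of that first node is therefore outside $\Omega$.

Let $K'$ be the union of $K$ and these $K_j$. By (8), the only rows of $\Omega$ adjacent to $K'$ are equations $e(x)$ with $x\in K'$ and constraints of group $h$. Among the former, $|I\cap J_h|$ have just been excluded from $\Omega$, and $e(v)$ vanishes at $z_v$. Independence of the columns $K'$ of $P_\Omega(z_v)$ gives

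$$|K'|\le\bigl(|K'|-|I\cap J_h|-1\bigr)+(k_h+1).$$

Thus $|I\cap J_h|\le k_h$. ∎

**Theorem 2 (inapproximability of MCP1).** For every fixed $\varepsilon\in(0,1)$, MCP1 without the solvability assumption is NP-hard to approximate within $n^{1-\varepsilon}$. This holds even if $F$ is a nonsingular diagonal matrix with zero rows appended, every equation contains at most four variables, and every variable occurs in at most three equations.

*Proof.* Take a 3-SAT formula with $g$ Boolean variables and $c$ clauses. Let $W$ be the set of clauses. For each literal $j$, let $T_j$ consist of the clauses containing it. Each complementary pair of literals forms a group with budget $1$. An admissible cover exists if and only if the formula is satisfiable.

Give $\Pi_j$ exactly $N|T_j|+2$ nodes, and let the arcs of step 2 start at distinct nodes. System (6)–(7) then has the stated form and degree bounds. With $L:=8(c+g)$, its number of equations satisfies

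$$n\le(4c+2g)N+6g\le LN.$$

Choose $N=L^{\lceil2/\varepsilon\rceil}$. The construction has polynomial size, and

$$2g\,n^{1-\varepsilon}<L^2N^{1-\varepsilon}\le N.$$

By Lemma 4, the optimal value is at most $2g$ if the formula is satisfiable, and at least $N$ otherwise. Hence an $n^{1-\varepsilon}$-approximation returns fewer than $N$ inputs exactly when the formula is satisfiable. ∎

Replicating clauses to enlarge a gap is familiar from the minimum independent dominating set problem [16]. Here, the constraints (7) take the role of the independence requirement.

The ratio $n$ is attained by returning $\emptyset$ if $D$ is zero-free and $V^-$ otherwise. The hardness also holds for square $F$ and $A$, since appending $d$ zero columns changes no rank.

For illustration, consider the group of one Boolean variable, whose constraints are

$$0=c_0r^N+c_{01}t_1+c_{02}t_2,\qquad 0=c_1r^N+c_{11}t_1+c_{12}t_2.$$

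If only $e(y_1)$ and $e(t_1)$ receive inputs, one constraint determines $t_1$. The other forces $v^1,\dots,v^N$ to vanish, while $y_1$ remains free to drive the clauses. If $e(y_2)$ and $e(t_2)$ also receive inputs, both constraints are spent on determining $t_1$ and $t_2$. The $N$ autonomous modes $v^l$ are then released.

The construction has two further consequences. The first contrasts with the polynomial time feasibility test for solvable systems in [6].

**Corollary 1.** Without the solvability assumption, it is NP-hard to decide whether some generic $B$ that vanishes on a given set of forbidden equations makes (1) structurally controllable.

*Proof.* Use the construction for Theorem 2 with $N=1$, and forbid all $e(w^1)$ and $e(v_h^1)$. By Lemma 4, a suitable $B$ exists exactly when the formula is satisfiable. ∎

The second concerns an ordinary LTI system $\dot x=A_1x+Bu$, $y=Cx$. Its *invariant zeros* are the points $z$ where

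$$\begin{bmatrix}A_1-zI&B\\ C&0\end{bmatrix}$$

has less than its normal rank.

**Corollary 2.** Given generic $A_1$ and $C$ with $q$ states, consider minimizing the number of nonzero entries of a generic diagonal $B$ such that the system has no invariant zeros. No invertibility requirement is imposed. For every fixed $\varepsilon\in(0,1)$, this problem is NP-hard to approximate within $q^{1-\varepsilon}$.

*Proof.* Divide each equation (6) by $f_x$, which preserves genericity of the remaining coefficients, and read (7) as the rows of $C$. The feasible choices of $B$ are the input configurations that contain no constraint. Actuating all states is feasible, and so is the configuration in part 1 of Lemma 4. Since $q\le n$, the gap in the proof of Theorem 2 applies. ∎

With no outputs, the problem in Corollary 2 is MCP1 for LTI systems, which is solvable in polynomial time [3], [4].

### C. MCP1 with bounded excess

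The difficulty above lies in deciding which equations remain overdetermined. Once they are fixed, only a matching problem and a covering problem remain. The following algorithm enumerates the possible choices.

**Algorithm 1.** The *candidates* are $\Omega=\emptyset$ and the tails of $D-R$ for all $R\subseteq V^-$ with $|R|\le d-1$. For each candidate such that $D_\Omega(0)$ has full column rank, do the following.

1. Let $S_1$ be the rows missed by a maximum matching in the graph of $(D/\Omega)(0)$.
2. Use the greedy algorithm to find a set $S_2$ meeting every member of $\mathcal T((D/\Omega)-S_1)$.

Return the smallest of the sets $S_1\cup S_2$.

**Theorem 3.** For every generic pair $(F,A)$, Algorithm 1 returns an input configuration of size at most $2+\ln n$ times the optimum. It examines $O(n^{\max\{d-1,0\}})$ candidates, each in time bounded by a polynomial in $n+q$ that does not depend on $d$.

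*Proof.* The time bound follows from Lemma 3. For each candidate that is processed, $D_\Omega$ is right prime by Lemma 2, and $(D/\Omega)-(S_1\cup S_2)$ is left prime by Lemma 3. Lemma 1 shows that $S_1\cup S_2$ is an input configuration.

Let $S^*$ be optimal, and let $\Omega^*$ be the tail of $D-S^*$. We claim that $\Omega^*$ is a candidate. We may assume that $\Omega^*\ne\emptyset$, so that $\delta(\Omega^*)\ge1$.

Starting from $D-S^*$, restore rows of $S^*$ one at a time, each increasing the rank over $\mathbb R(s)$, until the rank is $n-d$. Let $R$ be the set of rows not restored. The difference between the number of rows and the rank has not changed. Hence (3) gives

$$(n-|R|)-(n-d)=\delta(\Omega^*),$$

and $|R|\le d-1$. Moreover, $\Omega^*$ maximizes $\delta$ for $D-R$, so it contains the tail of $D-R$. That tail is then also a maximizer for $D-S^*$, and therefore equals $\Omega^*$. This proves the claim.

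By Lemma 1, $D_{\Omega^*}$ is right prime and $(D/\Omega^*)-S^*$ is left prime. Thus $\Omega^*$ is processed. For this candidate, $|S_1|\le|S^*|$, because deleting $S^*$ from $(D/\Omega^*)(0)$ leaves independent rows.

Deleting further rows preserves left primeness. By Lemma 3, $S^*\setminus S_1$ therefore meets every set in step 2. There are at most $n$ such sets, so the greedy bound [17] gives $|S_2|\le(1+\ln n)|S^*|$. ∎

For $d=0$, Algorithm 1 is a routine combination of matching and greedy covering. The point of Theorem 3 is the bound on the number of candidates when $d>0$. We now show that this dependence on $d$ is essentially necessary.

SETH [18] asserts that there is no $\eta>0$ such that, for every fixed clause width, satisfiability with $\ell$ variables can be decided in time $2^{(1-\eta)\ell}\operatorname{poly}(\ell)$.

**Theorem 4.** Fix an integer $d\ge4$ and $\varepsilon\in(0,1)$. Under SETH, no algorithm running in time $O(n^{d-1-\varepsilon})$ approximates MCP1 within $n^{1-\varepsilon}$ on systems with excess $d$ and $q\le n$.

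*Proof.* Put $k=d-1$. We use the variable splitting of Pătraşcu and Williams [19]. Take a formula of fixed clause width with $\ell$ variables and, after removing repetitions, $\operatorname{poly}(\ell)$ clauses. Add dummy variables so that $k$ divides $\ell$, and split the variables into $k$ equal blocks.

Let $W$ consist of the clauses and the blocks. For each block and each truth assignment to it, introduce a set containing that block and the clauses satisfied by the assignment. Put all $p=k2^{\ell/k}$ sets in one group with budget $k$. An admissible cover must select exactly one assignment for each block. Hence it exists if and only if the formula is satisfiable.

Construct (6)–(7) with $N=p$ and with each $\Pi_j$ equal to the single arc $y_j\to t_j$. The excess is $k+1=d$, and

$$n=p(|W|+4)+d=2^{\ell/k}\operatorname{poly}(\ell).$$

For large $\ell$, we have $2k\,n^{1-\varepsilon}<N$. By Lemma 4, an $n^{1-\varepsilon}$-approximation then decides satisfiability.

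The system can be written down in time $n^2\operatorname{poly}(\ell)$. Since $k-\varepsilon>2$, the total time would be $2^{(1-\varepsilon/k)\ell}\operatorname{poly}(\ell)$. The saving $\varepsilon/k$ does not depend on the clause width, which contradicts SETH. ∎

## V. Conclusion

We determined the effect of the solvability assumption on the two MCPs for structural descriptor systems. Without it, MCP0 remains solvable in polynomial time, with a correction term that depends on $F$. For MCP1, the assumption separates a logarithmic approximation ratio from an almost linear lower bound, unless P = NP. Bounded excess restores the logarithmic ratio, at a cost in running time whose exponent is optimal up to an additive constant under SETH.

Theorems 3 and 4 differ by the polynomial time spent on each candidate, and we have not closed this gap. In addition, our model treats all nonzero coefficients as independent. Extending the results to mixed matrices [10], which can express exactly redundant conservation laws, is left for future work.

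## Appendix

### A. Proof of Lemma 2

1) Regard the $\kappa$ parameters of $P$ as a variable point $\theta\in\mathbb C^\kappa$. Fix a nonempty row set $Z$ and a row $e\in Z$. Consider the triples $(\theta,z,\xi)$ such that $z\ne0$, the vector $\xi$ has support exactly $Z$, $\xi_e=1$, and $\xi^\top P_\theta(z)=0$.

The pairs $(z,\xi)$ range over a set of dimension $|Z|$. For a fixed pair, each column in $\Gamma(Z)$ imposes a nontrivial linear equation on $\theta$, and different columns involve disjoint sets of parameters. The triples therefore form a set of dimension at most

$$|Z|+\kappa-|\Gamma(Z)|<\kappa.$$

Its projection to $\mathbb C^\kappa$ is constructible and defined over $\mathbb Q$, so a nonzero rational polynomial vanishes on it. An algebraically independent $\theta$ avoids this projection for every $Z$. Thus $P(z)$ has no nonzero left null vector for $z\ne0$.

2) Let $K\subseteq\Gamma(\Omega)$ be nonempty, and let $Z$ be the nonempty set of rows of $\Omega$ adjacent to $K$. Minimality of the tail gives

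$$\delta(\Omega)>\delta(\Omega\setminus Z)\ge\delta(\Omega)-|Z|+|K|.$$

Hence $|Z|>|K|$, and the transpose of part 1 applies for $z\ne0$. The case $z=0$ is the assumption. ∎

### B. Proof of Lemma 3

Call a row set $Z$ *tight* if $\delta(Z)=0$. By (3), the tight sets are the maximizers of $\delta$, so they are closed under union and intersection. For tight $Z$, put $\varphi_Z:=\det P_Z$, with $\varphi_\emptyset=1$. We have $\varphi_Z(0)\ne0$. Call a tight set *dynamic* if $\varphi_Z$ is nonconstant.

If $S$ misses a dynamic set $Z$, the rows $Z$ are dependent at a root of $\varphi_Z$, and $P-S$ is not left prime. Conversely, suppose that $S$ meets every dynamic set, and let $Z$ be the largest tight set disjoint from $S$. Then $P_Z(z)$ is invertible for every $z$. By maximality of $Z$, the pencil $(P-S)/Z$ satisfies the hypothesis of part 1 of Lemma 2. Hence $P-S$ has full row rank for $z\ne0$, and it has full row rank at $z=0$ by assumption.

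It remains to reduce the number of sets. For tight $Z$ and $Z'$, counting gives $\Gamma(Z\cap Z')=\Gamma(Z)\cap\Gamma(Z')$. With $\psi:=\det P[Z'\setminus Z,\Gamma(Z')\setminus\Gamma(Z)]$, block triangularity yields

$$\varphi_{Z\cup Z'}=\pm\varphi_Z\psi,\qquad\varphi_{Z'}=\pm\varphi_{Z\cap Z'}\psi.$$

Thus a union of nondynamic tight sets is nondynamic.

For each row $e$ lying in a tight set, let $Z(e)$ be the smallest tight set containing it. Every tight set is a union of sets $Z(e)$, so every dynamic set contains a dynamic $Z(e)$. We take these dynamic sets $Z(e)$ as $\mathcal T(P)$.

To compute them, fix a matching covering all rows. A set $Z$ is tight exactly when every column in $\Gamma(Z)$ is matched into $Z$. Therefore, $Z(e)$ is obtained from $\{e\}$ by repeatedly adding the rows matched to adjacent columns, and it does not exist if an unmatched column is met. By genericity, $Z(e)$ is dynamic exactly when the graph of $P_{Z(e)}$ has a perfect matching containing an s-arc. Both computations take polynomial time. ∎

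## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, pp. 201–208, 1974.

[2] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Controllability of complex networks," *Nature*, vol. 473, pp. 167–173, 2011.

[3] S. Pequito, S. Kar, and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, vol. 61, pp. 303–318, 2016.

[4] A. Olshevsky, "Minimum input selection for structural controllability," in *Proc. American Control Conf.*, 2015.

[5] S. Terasaki and K. Sato, "Minimal controllability problems on linear structural descriptor systems," *IEEE Trans. Autom. Control*, vol. 67, pp. 2522–2528, 2022. arXiv:2011.04159.

[6] S. Terasaki and K. Sato, "Minimal controllability problem on linear structural descriptor systems with forbidden nodes," arXiv:2112.07124.

[7] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Input selection for performance and controllability of structured linear descriptor systems," *SIAM J. Control Optim.*, vol. 55, 2017.

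[8] T. Berger and T. Reis, "Controllability of linear differential-algebraic systems—a survey," in *Surveys in Differential-Algebraic Equations I*. Springer, 2013.

[9] J. W. Polderman and J. C. Willems, *Introduction to Mathematical Systems Theory: A Behavioral Approach*. Springer, 1998.

[10] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[11] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[12] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, pp. 249–258, 2014.

[13] J. Kirchhoff, "Linear differential-algebraic systems are generically controllable," arXiv:2010.09405.

[14] M. N. Belur and S. Sivasubramanian, "Structural controllability: an undirected graph approach," arXiv:1006.5207.

[15] J. van der Woude, "The generic number of invariant zeros of a structured linear system," *SIAM J. Control Optim.*, vol. 38, pp. 1–21, 1999.

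[16] M. M. Halldórsson, "Approximating the minimum maximal independence number," *Inform. Process. Lett.*, vol. 46, pp. 169–172, 1993.

[17] V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. Oper. Res.*, vol. 4, pp. 233–235, 1979.

[18] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, pp. 367–375, 2001.

[19] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. SODA*, 2010.
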